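\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\es}{\eta^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\um}{\underline{m}}
\newcommand{\uq}{\underline{q}}

\title{A Short Proof of Global Exponential Convergence\\
for Control-Based Lagrangian Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pirrera et al.\ state that proportional-integral and feedback linearization control of the Lagrange multipliers give globally exponentially stable flows when the objective is strongly convex in coordinates on the constraint manifold. We give a short, self-contained proof under the same assumptions. For the proportional-integral flow, one difference of squares and one discriminant replace the block-matrix analysis, and they give a closed-form gain threshold for the whole range of integral gains. The original argument also uses a monotonicity inequality that does not follow from the assumptions. We avoid it, and use an elementary length bound for descent curves to keep the overshoot constant independent of the initial condition.
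\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for equality-constrained optimization can be studied as differential equations whose equilibria are the stationary points of the Lagrangian. The standard example is the primal-dual gradient flow, which is exponentially stable for smooth, strongly convex objectives and full-rank affine constraints~\cite{quli}.

Cerone et al.~\cite{cmo} regard the multiplier as a control input and choose it by proportional-integral (PI) control or by feedback linearization (FL). Centorrino et al.~\cite{pid} prove contractivity of the PI flow, and of its extension with derivative action, for strongly convex problems with affine constraints. Zhang et al.~\cite{zhang} show that the FL flow drives the first-order residual to zero on non-convex problems, under boundedness hypotheses. Pirrera et al.~\cite{source} require strong convexity only along the constraint manifold. Their main theorem \cite[Theorem~3]{source} is the global exponential stability of the PI flow for large proportional gain, and \cite[Theorem~2]{source} is its FL counterpart.

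This paper reproves both theorems. We measure progress along the manifold by the gap in the reduced objective, following the classical argument of Polyak~\cite{polyak}; merit functions built from the objective are also used in~\cite{zhang}. For the remaining variables we adjust two coefficients of the quadratic function of~\cite{source}. After this adjustment, the Lyapunov analysis reduces to the sign of a quadratic form in two scalars.

The proofs in~\cite{source} contain a step that can fail under the stated assumptions (Section~\ref{sec:comments}). Whenever that step is valid, the short Lyapunov calculation is our entire proof. To cover the remaining cases we add one lemma: a curve that descends a convex function at a uniformly acute angle to the negative gradient has length at most a constant times its initial distance from the minimizer.

Length bounds for steepest descent curves go back to Manselli and Pucci~\cite{mp}. They have been extended to self-contracted curves in arbitrary norms~\cite{st}, and to a relaxed class with a dimension-dependent restriction on the relaxation~\cite{ddd}. We need arbitrary acute angles, and prove the bound directly. The proof borrows the averaging over directions from~\cite{mp}. It also uses a reduction of dimension in thin configurations, an idea found in~\cite{st} and in convex body chasing~\cite{argue}.

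\subsubsection*{Outline}
Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:fl} and~\ref{sec:pi} treat the FL and PI flows; the second theorem does not depend on the first. Section~\ref{sec:comments} compares the argument with the original one, and Section~\ref{sec:examples} gives two examples that support the comparison. Section~\ref{sec:conclusion} sums up. The appendix proves the length bound.

\subsubsection*{Notation}
Norms are Euclidean. As in~\cite{source}, $\nabla^\top h$ is the Jacobian of $h$ and $\nabla h$ is its transpose. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem, the controller and the prescribed rate, but never on time or on the initial condition.

\section{Problem statement and Background}\label{sec:setting}

We use the setting of~\cite{source} and keep its numbering of the assumptions. Given smooth maps $f:\R^n\to\R$ and $h:\R^n\to\R^m$, the problem is to minimize $f$ on $\Omega=\{x:h(x)=0\}$. The associated plant, with input $\lambda\in\R^m$, is
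\begin{equation}\label{eq:plant}
 \dot x=-\nabla f(x)-\nabla h(x)\lambda,\qquad y=h(x).
\end{equation}

\begin{assumption}\label{a:rank}
For some $\um>0$ and all $x$, $H(x)\doteq\nabla^\top h(x)\nabla h(x)\succeq\um I$.
\end{assumption}

With $\varphi\doteq-H^{-1}\nabla^\top h\,\nabla f$, the output obeys
\begin{equation}\label{eq:y}
 \dot y=H(x)\bigl(\varphi(x)-\lambda\bigr).
\end{equation}
The setting also includes a smooth map $q:\R^n\to\R^{n-m}$ such that $\Phi=(h,q)$ is a diffeomorphism of $\R^n$ and, for some $\uq>0$ and all $x$,
\begin{equation}\label{eq:q}
 Q(x)\doteq\nabla^\top q(x)\nabla q(x)\succeq\uq I,
 \qquad \nabla^\top q(x)\nabla h(x)=0.
\end{equation}
The second condition is the choice of $q$ made in \cite[Section~3]{source} to obtain the normal form. We write $\eta=q(x)$.

\begin{assumption}\label{a:convex}
The function $\tilde f(\eta)\doteq f(\Phi^{-1}(0,\eta))$ is $\rho_\eta$-strongly convex, with $\rho_\eta>0$.
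\end{assumption}

Let $\es$ minimize $\tilde f$. Then $\xs=\Phi^{-1}(0,\es)$ is the unique solution of the problem. Its multiplier satisfies $\nabla f(\xs)+\nabla h(\xs)\ls=0$, so $\ls=\varphi(\xs)$. Put
\[
 F\doteq\tilde f(\eta)-\tilde f(\es),\qquad g\doteq\nabla\tilde f(\eta).
\]
Strong convexity gives the standard bounds
\begin{equation}\label{eq:pl}
 \frac{\rho_\eta}{2}\norm{\eta-\es}^2\le F\le\frac{\norm g^2}{2\rho_\eta},
 \qquad\text{and hence}\qquad \norm{\eta-\es}\le\frac{\norm g}{\rho_\eta}.
\end{equation}

\section{Stability analysis of FL dynamics}\label{sec:fl}

The FL flow is~\eqref{eq:plant} with $\lambda=\varphi(x)-H(x)^{-1}\mathcal G(y)$, where $\mathcal G$ is continuous. The sign is chosen so that~\eqref{eq:y} becomes $\dot y=\mathcal G(y)$, the output equation analyzed in~\cite{source}.

\begin{assumption}\label{a:G}
For some $c_g\ge1$ and $\rho_g>0$, all solutions of $\dot y=\mathcal G(y)$ satisfy $\norm{y(t)}\le c_ge^{-\rho_gt}\norm{y(0)}$ for $t\ge0$.
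\end{assumption}

\begin{assumption}\label{a:bilip}
The maps $\Phi$ and $\Phi^{-1}$ have global Lipschitz constants $L_\Phi$ and $L_\Psi$.
\end{assumption}

\begin{assumption}\label{a:L1}
For some $L_1>0$ and all $x$, with $p=\Phi^{-1}(0,q(x))$,
\[
 \norm{\nabla^\top q(x)\nabla f(x)-\nabla^\top q(p)\nabla f(p)}\le L_1\norm{h(x)}.
\]
\end{assumption}

Set $M\doteq L_\Phi^2$, so that $H\preceq MI$ and $Q\preceq MI$, and set $\Lambda\doteq2L_1/\uq$. The next two lemmas use Assumptions~\ref{a:rank}, \ref{a:convex}, \ref{a:bilip} and~\ref{a:L1}. They apply to every solution of~\eqref{eq:plant}, whatever the input.

\begin{lemma}[Descent]\label{lem:descent}
We have $\norm{\dot\eta+Q(p)g}\le L_1\norm y$. Consequently,
\begin{equation}\label{eq:descent}
 \dot F\le-\uq\norm g^2+L_1\norm g\norm y,
 \qquad \norm{\dot\eta}\le M\norm g+L_1\norm y.
\end{equation}
\end{lemma}

\begin{proof}
The function $f-\tilde f\circ q$ vanishes on $\Omega$, so its gradient at $p$, namely $\nabla f(p)-\nabla q(p)g$, lies in the range of $\nabla h(p)$. By~\eqref{eq:q}, $\nabla^\top q(p)\nabla f(p)=Q(p)g$ and $\dot\eta=-\nabla^\top q(x)\nabla f(x)$. Now use Assumption~\ref{a:L1} and $\dot F=g^\top\dot\eta$.
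\end{proof}

No assumption bounds $F$ above by a multiple of $\norm{\eta-\es}^2$. We therefore need to control an initial phase in which $g$ may be very large. The following lemma, proved in the appendix, serves only this purpose.

\begin{lemma}[Length]\label{lem:length}
There is a constant $K$, depending only on $n-m$, $\uq$ and $M$, such that if $\norm g>\Lambda\norm y$ on $[0,\tau)$, where $0\le\tau\le\infty$, then
\[
 \int_0^\tau\norm g\,dt\le K\norm{\eta(0)-\es}.
\]
\end{lemma}

\begin{theorem}\label{th:fl}
Under Assumptions~\ref{a:rank}--\ref{a:L1}, for each $0<\rho_1<\min\{\uq\rho_\eta,\rho_g\}$ there is $c_1\ge1$ such that every solution of the FL flow satisfies
\[
 \norm{x(t)-\xs}\le c_1e^{-\rho_1t}\norm{x(0)-\xs},\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Let $R=\norm{\Phi(x(0))-\Phi(\xs)}$, so that $\norm{y(t)}\le c_gRe^{-\rho_gt}$. Since $\rho_1/\rho_\eta<\uq$, Young's inequality in~\eqref{eq:descent}, followed by~\eqref{eq:pl}, gives $\dot F\le-2\rho_1F+C\norm y^2$. Since $\rho_1<\rho_g$, integration gives
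\begin{equation}\label{eq:fl}
 e^{2\rho_1t}F(t)\le e^{2\rho_1s}F(s)+CR^2,\qquad t\ge s\ge0.
\end{equation}
Thus solutions are bounded and exist for all $t\ge0$, and the case $R=0$ is settled.

For $R>0$, let $\tau=\inf\{t\ge0:\norm g\le\Lambda c_gR\}$. Lemma~\ref{lem:length} gives $\Lambda c_gR\,\tau\le\int_0^\tau\norm g\,dt\le KR$, so $\tau\le C$. Before $\tau$ we have $\norm{\dot\eta}\le C\norm g$, so $\norm{\eta-\es}\le CR$ on $[0,\tau]$. Moreover $F(\tau)\le CR^2$ by~\eqref{eq:pl}. With $s=\tau$ in~\eqref{eq:fl}, we obtain $\norm{\eta(t)-\es}\le CRe^{-\rho_1t}$ for all $t\ge0$. Assumption~\ref{a:bilip} transfers the bounds on $y$ and $\eta$ to $x$.
\end{proof}

\section{Stability analysis of PI dynamics}\label{sec:pi}

The PI flow is~\eqref{eq:plant} with
\begin{equation}\label{eq:pi}
 \lambda=k_py+k_iz,\qquad \dot z=y.
\end{equation}

\begin{assumption}\label{a:L2}
The map $\varphi$ has a global Lipschitz constant $L_2>0$.
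\end{assumption}

\begin{theorem}\label{th:pi}
Under Assumptions~\ref{a:rank}, \ref{a:convex} and~\ref{a:bilip}--\ref{a:L2}, put $L=ML_2L_\Psi$ and
\[
 k_p^\star=\frac{M}{\um^2}\left(4L+\frac{(L_1+4L/\rho_\eta)^2}{4\uq}\right).
\]
For all $k_p>k_p^\star$ and $0<k_i\le\um k_p^2$ there are $c_\pi\ge1$ and $\rho_\pi>0$ such that every solution of the PI flow satisfies
\[
 \norm{(x(t)-\xs,\lambda(t)-\ls)}\le c_\pi e^{-\rho_\pi t}\norm{(x(0)-\xs,\lambda(0)-\ls)},\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: exponential decay.}
Let $k=k_i/k_p\le\um k_p$ and define
\[
 v=(k_iz-\ls)/k_p,\qquad \zeta=(y,v),\qquad X=(\eta-\es,y,v).
\]
Then $\lambda-\ls=k_p(y+v)$, so by Assumption~\ref{a:bilip} it suffices to prove the estimate for $X$. Equations~\eqref{eq:y} and~\eqref{eq:pi} become
\begin{equation}\label{eq:zeta}
 \dot y=-k_pH(y+v)+r,\qquad \dot v=ky,\qquad
 \norm r\le L\bigl(\norm y+\norm g/\rho_\eta\bigr),
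\end{equation}
where $H=H(x)$, $r=H(x)(\varphi(x)-\varphi(\xs))$, and the bound on $r$ uses~\eqref{eq:pl}. Take $b=\um/M\in(0,1]$ and
\begin{equation}\label{eq:U}
 U=\Bigl(\frac12+b\Bigr)\norm y^2+y^\top v+\frac{(1+b)\um k_p}{k}\norm v^2\ \ge\ b\norm\zeta^2.
\end{equation}
With $w=(1+b)y+v$ we have $\nabla_yU=w+by$ and $y+v=w-by$. Hence
\[
 \dot U=-k_p\bigl(w^\top Hw-b^2y^\top Hy\bigr)+k\norm y^2+2(1+b)\um k_p\,y^\top v+(w+by)^\top r.
\]
Since $\um I\preceq H\preceq MI$, the difference of squares satisfies
\[
 w^\top Hw-b^2y^\top Hy\ge\um\bigl(\norm w^2-b\norm y^2\bigr)
 \ge\um\bigl((1+b)\norm y^2+2(1+b)y^\top v+\norm v^2\bigr).
\]
The terms in $y^\top v$ cancel. Using $k\le\um k_p$ and $\norm{w+by}\le4\norm\zeta$, we are left with
\[
 \dot U\le-b\um k_p\norm\zeta^2+4\norm\zeta\norm r.
\]
By~\eqref{eq:descent} and~\eqref{eq:zeta}, the function $V=F+U$ therefore satisfies
\[
 \dot V\le-\uq\norm g^2+(L_1+4L/\rho_\eta)\norm g\norm\zeta-(b\um k_p-4L)\norm\zeta^2.
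\]
The condition $k_p>k_p^\star$ says exactly that this form in $(\norm g,\norm\zeta)$ has negative discriminant, so the form is negative definite. By~\eqref{eq:pl} and~\eqref{eq:U}, $C^{-1}\norm X^2\le V\le C(\norm g^2+\norm\zeta^2)$. Thus $\dot V\le-2\rho_\pi V$ for some constant $\rho_\pi>0$. Solutions are bounded, exist for all $t\ge0$, and satisfy
\begin{equation}\label{eq:decay}
 \norm{X(t)}\le Ce^{-\rho_\pi(t-s)}\bigl(\norm{g(s)}+\norm{\zeta(s)}\bigr),\qquad t\ge s\ge0.
\end{equation}

\emph{Step 2: the initial phase.}
Let $R=\norm{X(0)}$; by~\eqref{eq:decay} we may assume $R>0$. Let $\tau=\inf\{t\ge0:\norm g\le R+\Lambda\norm\zeta\}$. Lemma~\ref{lem:length} gives
\[
 R\tau\le\int_0^\tau\norm g\,dt\le KR,
\]
so $\tau\le K$. Before $\tau$, \eqref{eq:descent} and~\eqref{eq:zeta} give $\norm{\dot X}\le C(\norm g+\norm\zeta)\le C\norm g$. Hence $\norm X\le CR$ on $[0,\tau]$, which is the required estimate on this bounded interval. It also gives $\norm{g(\tau)}+\norm{\zeta(\tau)}\le CR$, so~\eqref{eq:decay} with $s=\tau$ proves the estimate for $t\ge\tau$.
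\end{proof}

\begin{remark}
If $\nabla\tilde f$ is Lipschitz, or if the initial conditions are restricted to a bounded set, then $\norm{g(0)}\le C\norm{X(0)}$. In these cases~\eqref{eq:decay} with $s=0$ finishes the proof, and neither Step~2 nor the appendix is needed.
\end{remark}

\section{Further comments}\label{sec:comments}

The coordinates and the factorization of $r$ are taken from~\cite{source}. For $b=0$, the function $2U$ is the function $V_2$ of that paper. There, its derivative is analyzed by rescaling a block matrix and bounding a Schur complement below by $\um-k_i/k_p^2$. Several applications of Young's inequality and the choice of a weight then combine the two subsystems. This lower bound vanishes at the end of the allowed range of $k_i$, and a separate factorization gives a closed-form threshold for $k_i\le\um k_p^2/2$. The choice $b=\um/M$ removes these steps and gives one threshold for all $0<k_i\le\um k_p^2$. Likewise, Lemma~\ref{lem:descent} replaces the inversion of the Jacobian of $\Phi$ and the separate theorem on the zero dynamics.

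Our one additional ingredient is Lemma~\ref{lem:length}. In its place, the proofs of Theorems~2 and~3 of~\cite{source} use the inequality
\begin{equation}\label{eq:mono}
 (\eta-\es)^\top Q(p)\nabla\tilde f(\eta)\ge\uq\rho_\eta\norm{\eta-\es}^2.
\end{equation}
This is true when $Q$ is a multiple of the identity, but it does not follow from Assumptions~\ref{a:rank}--\ref{a:L2}.

For problems that do satisfy~\eqref{eq:mono}, Step~1 alone proves Theorem~\ref{th:pi}. Indeed, replace $F$ by $\frac{\rho_\eta}{2}\norm{\eta-\es}^2$ and $g$ by $\rho_\eta(\eta-\es)$. Then~\eqref{eq:pl} holds with equality, and the bound on $\dot F$ in~\eqref{eq:descent} follows from~\eqref{eq:mono} and the first assertion of Lemma~\ref{lem:descent}. Step~1 applies unchanged, and~\eqref{eq:decay} with $s=0$ is the theorem.

\section{Illustrative Examples}\label{sec:examples}

These examples are not used in the proofs. In both, $h$ is the last coordinate of $x$, the map $q$ does not depend on that coordinate, and $f=\tilde f\circ q$. Thus $\um=1$, $\varphi=0$, and $L_1,L_2>0$ can be chosen freely.

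First let $n=3$, $q(x)=(x_1,2x_2)$ and
\[
 \tilde f(\eta)=\eta_1^2-3\eta_1\eta_2+\tfrac52\eta_2^2+(\eta_1-2\eta_2)^4.
\]
The assumptions of Theorem~\ref{th:pi} hold, with $\es=0$ and $Q=\operatorname{diag}(1,4)$, although $\nabla\tilde f$ is not Lipschitz. At $\eta=(2,1)$ we have $\nabla\tilde f=(1,-1)$, so the left side of~\eqref{eq:mono} equals $-2$.

The second example explains why a geometric lemma enters. Estimates like those of Step~1, or those of~\cite{source}, produce constants that depend only on the gains and on the constants in the assumptions. No such bound on $c_\pi$ exists.

\begin{proposition}
For every $N\ge1$ there is a problem in dimension $n=N+2$ that satisfies the assumptions of Theorem~\ref{th:pi} with $\um=\rho_\eta=L_1=L_2=1$, $L_\Phi=L_\Psi=2$ and $\uq=1/4$, and for which $c_\pi>\sqrt N/10$ for all admissible gains.
\end{proposition}

\begin{proof}
We start from a quadratic with a long gradient curve, as in~\cite{gupta}. The gradient flow of $G(\xi)=\sum_{i=1}^N2^{i-1}\xi_i^2$ has the solution $\xi_i(t)=e^{-2^it}$. On $[2^{-i},2^{1-i}]$ its $i$th coordinate drops by $e^{-1}-e^{-2}>1/5$, so its length $T$ over $[0,1]$ exceeds $N/5$. Parametrize this arc by arclength on $[0,T]$ and extend it to a smooth curve $\gamma:\R\to\R^N$ with $\norm{\gamma'}\le1$. For $x=(\sigma,\xi,y)\in\R\times\R^N\times\R$ and $A\ge1$, set
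\[
 S(\sigma)=\tfrac12\gamma(2\sigma),\qquad q(x)=(\sigma,\xi+S(\sigma)),\qquad
 f(x)=\tfrac12\sigma^2+A\,G(\xi+S(\sigma)).
\]
The stated constants follow from $\norm{S'}\le1$, and $\xs=(0,-S(0),0)$. Start at $x(0)=(0,S(0),0)$ and $z(0)=0$. Then $\norm{x(0)-\xs}=\sqrt N$, $\lambda\equiv\ls=0$, and $\dot x=-\nabla f(x)$.

After rescaling time by $A$, this equation tends as $A\to\infty$ to the gradient flow of $G(\xi+S(\sigma))$. Since $\gamma'=-\nabla G(\gamma)/\norm{\nabla G(\gamma)}$ on $[0,T]$, the limit flow has the solution $\xi=S(\sigma)$, $\dot\sigma=\norm{\nabla G(\gamma(2\sigma))}$, which reaches $\sigma=T/2$ in finite time. By continuous dependence, for large $A$ we have $\norm{x(t)-\xs}\ge\sigma(t)>N/10$ at some time $t$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The global exponential stability theorems of~\cite{source} for the PI and FL flows hold under their original assumptions. The PI gain threshold and decay rate come from a single scalar quadratic form. A length bound for descent curves makes the overshoot constant uniform over all initial conditions, with no Lipschitz condition on the gradient of the reduced objective.

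\appendix
\section{Bound on the length of descent curves}

In the next lemma, $\nu(t)$ plays the role of the outward normal to a sublevel set at $\gamma(t)$. The tolerance $\epsilon$ in the hypothesis lets us project onto a hyperplane and argue by induction.

\begin{lemma}\label{lem:curve}
For every integer $d\ge1$ and every $c\in(0,1]$ there is $\epsilon=\epsilon(d,c)>0$ with the following property. Let $T>0$, let $\gamma:[0,T]\to\R^d$ be $C^1$, and let $\nu:[0,T]\to\R^d$ be continuous, with $\norm{\gamma'}\le1$, $\norm\nu\le1$ and $\nu^\top\gamma'\le-c$. If
\begin{equation}\label{eq:half}
 \ell_t(s)\doteq\nu(t)^\top\bigl(\gamma(s)-\gamma(t)\bigr)\le\epsilon(s-t)
 \qquad\text{whenever }t\le s,
\end{equation}
then $\ell_t(0)\ge\epsilon T$ for some $t$.
\end{lemma}

\begin{proof}
If $d=1$, then $\nu$ and $\gamma'$ have constant, opposite signs and modulus at least $c$. So $\ell_T(0)\ge c^2T$, and $\epsilon=c^2$ works.

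Let $d\ge2$, $\delta=\frac14\min\{c,\epsilon(d-1,c/2)\}$ and $0<\epsilon\le\delta$. Suppose that $\ell_t(0)<\epsilon T$ for all $t$. Close up the curve by setting $\gamma(2T)=\gamma(0)$; then~\eqref{eq:half} also holds for $s=2T$. We derive a contradiction for small $\epsilon$.

\emph{Cutting the curve.} For a closed interval $J$, let $\omega(J)=\min_{\norm e=1}\max_{t\in J}|e^\top\nu(t)|$. This is continuous in the endpoints of $J$. It is also at most the oscillation of $\nu$ on $J$, as one sees by taking $e$ orthogonal to one value of $\nu$. Since $\nu$ is uniformly continuous, we can cut $[0,T]$ from left to right into finitely many intervals $J_j=[a_j,a_{j+1}]$ with $\omega(J_j)=\delta$, except that the last has only $\omega(J_j)\le\delta$.

On $J_j$, project $\gamma$ and $\nu$ onto $e^\perp$, where $e$ attains the minimum. This changes $\nu^\top\gamma'$ by at most $\delta$ and $\ell_t(s)$ by at most $\delta|s-t|$. The induction hypothesis therefore applies and gives $t_j\in J_j$ with $\ell_{t_j}(a_j)\ge(4\delta-\delta)|J_j|$. Define the following subset of the unit ball:
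\[
 P_j=(1-\delta)\nu(t_j)+\delta\operatorname{conv}\bigl(\{0\}\cup\nu(J_j)\bigr).
\]
If $\omega(J_j)=\delta$, we can pick $d$ vectors of $\nu(J_j)$ in turn, each at distance at least $\delta$ from the span of the earlier ones. Hence every $P_j$ but the last has volume at least $\delta^{2d}/d!$.

\emph{Counting in one direction.} For $t\in J_j$ and $s\ge a_{j+1}$, \eqref{eq:half} gives
\[
 \nu(t)^\top\bigl(\gamma(s)-\gamma(a_j)\bigr)=\ell_t(s)-\ell_t(a_j)\le\epsilon(s-a_j)-\ell_t(a_j).
\]
Here $\ell_t(a_j)\ge-|J_j|$ always, and $\ell_{t_j}(a_j)\ge3\delta|J_j|$. Since $3\delta(1-\delta)-\delta\ge\delta$, taking convex combinations yields
\begin{equation}\label{eq:drop}
 u^\top\bigl(\gamma(s)-\gamma(a_j)\bigr)\le\epsilon(s-a_j)-\delta|J_j|,\qquad u\in P_j.
\end{equation}
Fix $u\in\bigcup_jP_j$, and let $j_1<\dots<j_k$ be the indices with $u\in P_j$. Add~\eqref{eq:drop} for these indices, taking $s=a_{j_2},\dots,a_{j_k},2T$ in turn. The sum telescopes to
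\[
 -a_{j_1}\le u^\top\bigl(\gamma(0)-\gamma(a_{j_1})\bigr)\le2\epsilon T-\delta\sum_{i=1}^k|J_{j_i}|.
\]
So the numbers $\theta_j=|J_j|/(a_j+2\epsilon T)$ satisfy $\sum_{j:\,u\in P_j}\theta_j\le1/\delta$ for every $u\in\R^d$.

\emph{Averaging over directions.} In particular, the last $\theta_j$ is at most $1/\delta$. Integrating over $u\in[-1,1]^d$ bounds the sum of the others. Therefore
\[
 \log\Bigl(1+\frac1{2\epsilon}\Bigr)=\int_0^T\frac{dt}{t+2\epsilon T}
 \le\sum_j\theta_j\le\frac{1+2^d\,d!\,\delta^{-2d}}{\delta}.
\]
This is false once $\epsilon$ is small enough in terms of $d$ and $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
We may assume $\tau>0$. Fix $0<\tau'<\tau$. On $[0,\tau']$, \eqref{eq:descent} and $\uq\le M$ give
\[
 \dot F=g^\top\dot\eta\le-\tfrac12\uq\norm g^2<0,
 \qquad \tfrac12\uq\norm g\le\norm{\dot\eta}\le2M\norm g.
\]
Let $\gamma:[0,T]\to\R^{n-m}$ be this arc of $\eta$ parametrized by arclength, and let $\nu=g/\norm g$ along it. Then $\nu^\top\gamma'\le-c$ with $c=\uq/(4M)$. As $\tilde f$ is convex and decreases along $\gamma$, we have $\ell_t(s)\le0$ for $t\le s$, and also $\nu(t)^\top(\es-\gamma(t))\le0$. With $\epsilon=\epsilon(n-m,c)$, Lemma~\ref{lem:curve} gives $t$ such that
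\[
 \epsilon T\le\nu(t)^\top\bigl(\gamma(0)-\gamma(t)\bigr)
 \le\nu(t)^\top\bigl(\gamma(0)-\es\bigr)\le\norm{\eta(0)-\es}.
\]
Since $\int_0^{\tau'}\norm g\,dt\le2T/\uq$, letting $\tau'\to\tau$ proves the lemma with $K=2/(\uq\epsilon)$.
\end{proof}

\end{document}
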